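# A Direct Proof of the Stick-Breaking Representation for Homogeneous NRMIs with a Lévy Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Favaro, Lijoi, Nava, Nipoti, Prünster and Teh (2016) determined the stick-breaking weights of every homogeneous normalized random measure with independent increments (hNRMI) whose jump intensity has a Lebesgue density. They deduced the result from a theorem of Perman, Pitman and Yor, which rests on Palm calculus. We give a short self-contained proof under the same assumptions. The weights are generated by a Markov chain, and the resulting random measure is identified by solving one linear differential equation. This argument uses no Poisson process, Palm formula or size-biased permutation. As a complement, we recover the fact that the weights appear in size-biased order.

**Keywords:** Bayesian nonparametrics, completely random measure, Laplace transform, normalized random measures with independent increments, size-biased permutation, stick-breaking representation.

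## 1 Introduction

Dividing a completely random measure by its total mass gives a normalized random measure with independent increments (NRMI). These priors, due to Regazzini et al. (2003), include the Dirichlet process (Ferguson, 1973) and the normalized stable process (Kingman, 1975). A homogeneous NRMI has the form

$$
\tilde p=\sum_{j\ge1}\tilde p_j\,\delta_{Y_j}, \tag{1}
$$

with independent and identically distributed (i.i.d.) locations $Y_j$ that are independent of the masses. A stick-breaking representation specifies the law of a sequence $(V_i)_{i\ge1}$ for which (1) holds in distribution with

$$
\tilde p_j=V_j\prod_{i<j}(1-V_i),\qquad j\ge1. \tag{2}
$$

Sethuraman (1994) treated the Dirichlet process, Perman et al. (1992) the stable case, and Favaro et al. (2012) the normalized inverse-Gaussian process, for which see also Cerquetti (2026). The result for all homogeneous NRMIs with a Lévy density is Proposition 1 of Favaro et al. (2016). Its proof there is a reduction to Theorem 2.1 of Perman et al. (1992), which describes the jumps of a subordinator in size-biased order.

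The shortest proof of that theorem known to us applies the Palm, or Mecke, formula to the Poisson process of jumps; see Pitman (2003, Section 3). The size-biased order can also be produced by exponential arrival times (Perman et al., 1992, Section 4; Lee et al., 2019), or approached through finite i.i.d. samples (Pitman and Tran, 2015). Each of these routes starts from a collection of jumps and studies a random reordering of it.

In this paper we go in the opposite direction. We draw the total mass, break it by a Markov rule, and compute the Laplace functional of the pieces. Conditioning on the first break gives a differential equation $M'=-\Psi'M$. Its constant of integration is fixed by the trivial fact that the pieces add up to at most the whole stick. No separate estimate is needed to show that the stick is used up, since this follows from the solution.

Several ingredients come from earlier work. The Markov chain is the one found by Perman et al. (1992). The convolution identity that normalizes its transition density is Steutel's equation (Steutel, 1973), and the link between the two is explicit in Pitman (2003, equations (18)–(20)). Constructing the weights first and identifying their law from the first break is Sethuraman's (1994) strategy for the Dirichlet process. Turning a size-biasing identity into a differential equation for a transform is a classical device, both for infinitely divisible laws (see Arratia et al., 2019, Section 11) and for Mecke's (1967) characterization of the Poisson process. What is new, to the best of our knowledge, is the direct verification that the chain generates the completely random measure. The two propositions below are known results.

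Section 2 fixes the notation and assumptions. Section 3 states the results, compares the proof with the Palm argument and works out two examples. Section 4 contains concluding remarks, and the proofs are in Section 5.

## 2 Normalized random measures with independent increments

Let $\mathbb X$ be a complete separable metric space with Borel $\sigma$-algebra $\mathscr X$. Spaces of measures carry the $\sigma$-algebra generated by the maps $\mu\mapsto\mu(B)$. Fix $a\in(0,\infty)$, a probability measure $P_0$ on $\mathbb X$, and a measurable function $\rho:(0,\infty)\to[0,\infty)$ such that

$$
\int_0^\infty\min\{s,1\}\rho(s)\,\mathrm ds<\infty,\qquad \int_0^\infty\rho(s)\,\mathrm ds=\infty. \tag{3}
$$

The measure $P_0$ may have atoms, and $\rho$ need not be continuous or strictly positive. Put

$$
\nu(\mathrm ds,\mathrm dy)=a\rho(s)\,\mathrm ds\,P_0(\mathrm dy),\qquad
\psi(\lambda)=a\int_0^\infty(1-\mathrm e^{-\lambda s})\rho(s)\,\mathrm ds,\quad\lambda\ge0. \tag{4}
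$$

**Definition 1.** *A random measure $\tilde\mu$ on $\mathbb X$ is a* homogeneous completely random measure *(CRM) with Lévy intensity $\nu$ if its values on disjoint sets are independent and $\mathbb E[\mathrm e^{-\lambda\tilde\mu(B)}]=\mathrm e^{-P_0(B)\psi(\lambda)}$ for all $B\in\mathscr X$ and $\lambda>0$.*

By independence, every simple function $h\ge0$ on $\mathbb X$ satisfies

$$
\mathbb E\big[\mathrm e^{-\int h\,\mathrm d\tilde\mu}\big]=\exp\Big\{-\int\big(1-\mathrm e^{-s h(y)}\big)\,\nu(\mathrm ds,\mathrm dy)\Big\}. \tag{5}
$$

The total mass $T=\tilde\mu(\mathbb X)$ has Laplace transform $\mathrm e^{-\psi}$. Conditions (3) give $\psi(0+)=0$ and $\psi(\infty)=\infty$, so $0<T<\infty$ almost surely.

**Definition 2.** *The random probability measure $\tilde p=\tilde\mu/T$ is the* homogeneous NRMI *(hNRMI) with Lévy intensity $\nu$.*

Beyond basic measure theory, the proof of the representation uses only the uniqueness of Laplace transforms. Two measures on $[0,\infty)$ coincide if their transforms are finite and equal on $(0,\infty)$ (Feller, 1971, Section XIII.1). Likewise, a probability law on $[0,\infty)^d$ is determined by its transform (Kallenberg, 2002, Chapter 5). In particular, (5) determines the law of $\tilde\mu$.

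## 3 Stick-breaking representation

For $v_1,v_2,\ldots\in(0,1)$, write $w_j=\prod_{i<j}(1-v_i)$, so that $w_1=1$. The following is Proposition 1 of Favaro et al. (2016), with the existence of $f_T$ included in the conclusion.

**Proposition 1.** *Let $\tilde p$ be the hNRMI with intensity (4), where $\rho$ satisfies (3). Then $T$ has a Lebesgue density $f_T$, and there is a sequence $(V_i)_{i\ge1}$ of $(0,1)$-valued random variables such that $V_1$ has density*

$$
f_{V_1}(v_1)=a\,v_1\int_0^\infty t\,\rho(tv_1)\,f_T(tw_2)\,\mathrm dt \tag{6}
$$

*and, for $i\ge2$, the conditional density of $V_i$ given $V_1,\ldots,V_{i-1}$ is*

$$
f_{V_i}(v_i\mid v_1,\ldots,v_{i-1})=a\,v_iw_i\,
\frac{\int_0^\infty t^i\prod_{j=1}^{i}\rho(tv_jw_j)\,f_T(tw_{i+1})\,\mathrm dt}
{\int_0^\infty t^{i-1}\prod_{j=1}^{i-1}\rho(tv_jw_j)\,f_T(tw_i)\,\mathrm dt}. \tag{7}
$$

*The masses $\tilde p_j$ defined by (2) sum to one almost surely. If the $Y_j$ are i.i.d. with law $P_0$ and independent of $(V_i)_{i\ge1}$, then $\sum_{j\ge1}\tilde p_j\delta_{Y_j}$ has the same distribution as $\tilde p$.*

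As usual, (7) is understood for almost every value of $(V_1,\ldots,V_{i-1})$ under its own law. Together, (6) and (7) say that $(V_1,\ldots,V_i)$ has density

$$
q_i(v_1,\ldots,v_i)=a^i\int_0^\infty t^i f_T(tw_{i+1})\prod_{j=1}^i v_jw_j\,\rho(tv_jw_j)\,\mathrm dt . \tag{8}
$$

A random measure does not prescribe an order for its atoms. The next result, due to Perman et al. (1992), identifies the order selected by (6) and (7). It is not used in the proof of Proposition 1. Recall that a *size-biased permutation* of a summable family of positive numbers draws them one at a time without replacement, with probabilities proportional to their sizes.

**Proposition 2.** *Assume (3). Take a size-biased permutation of the points of a Poisson process on $(0,\infty)$ with intensity $a\rho(s)\,\mathrm ds$, and divide it by the sum of the points. The resulting sequence has the same distribution as $(\tilde p_j)_{j\ge1}$ in Proposition 1.*

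**Remark.** Starting from Definition 1, the Palm proof of Proposition 1 has the following parts.

1. Realize $\tilde\mu$ through a Poisson process, and show that $T$ has a density.
2. Construct the size-biased permutation, and check that it reaches every jump and leaves the locations i.i.d.
3. Establish the Mecke equation, and apply its $i$-point version to the first $i$ picks and the remaining mass.
4. Pass to $(T,V_1,\ldots,V_i)$ by a change of variables in dimension $i+1$.

The computation in part 3 is short once the Mecke equation is granted, because that equation supplies the law of what is left when points are removed. In Section 5.1 the law of what is left is known from the definition of the chain. The Poisson process, the reordering and the Mecke equation therefore all drop out, and (8) is a telescoping product. In their place stand one scalar differential equation and one two-sided bound. The density of $T$ comes from the same identity that defines the chain.

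### 3.1 The Dirichlet process

Let $\rho(s)=s^{-1}\mathrm e^{-s}$, so that $f_T(t)=t^{a-1}\mathrm e^{-t}/\Gamma(a)$. Since $\sum_{j\le i}v_jw_j+w_{i+1}=1$, formula (8) becomes

$$
q_i=a^iw_{i+1}^{a-1}=\prod_{j=1}^i a(1-v_j)^{a-1}.
$$

Thus the $V_i$ are i.i.d. $\mathrm{beta}(1,a)$, as in Sethuraman (1994).

### 3.2 The normalized stable process

Let $\rho(s)=s^{-1-\sigma}/\Gamma(1-\sigma)$ with $0<\sigma<1$. Substituting $r=tw_{i+1}$ in (8) gives

$$
q_i\propto w_{i+1}^{i\sigma-1}\prod_{j=1}^i(v_jw_j)^{-\sigma}=\prod_{j=1}^i v_j^{-\sigma}(1-v_j)^{j\sigma-1}.
$$

Thus the $V_i$ are independent $\mathrm{beta}(1-\sigma,i\sigma)$ variables, as in Perman et al. (1992).

## 4 Concluding remarks

The representation of an hNRMI with a Lévy density can be read off from the Laplace transform that defines it. The infinite total intensity in (3) serves only to make $T$ positive, and homogeneity allows the locations to be drawn independently of the chain. Almost sure discreteness of $\tilde\mu$ is never assumed.

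The formulas of Favaro et al. (2016) for the generalized Dirichlet and normalized generalized gamma processes are obtained by evaluating (6) and (7). Their posterior representation combines Proposition 1 with results of James et al. (2009). We have not revisited these applications.

## 5 Proofs

### 5.1 Proof of Proposition 1

*Step 1: the weights.* Differentiating $\mathbb E[\mathrm e^{-\lambda T}]=\mathrm e^{-\psi(\lambda)}$ at $\lambda>0$ gives

$$
\mathbb E[T\mathrm e^{-\lambda T}]=\mathbb E[\mathrm e^{-\lambda T}]\int_0^\infty \mathrm e^{-\lambda s}\,as\rho(s)\,\mathrm ds .
$$

Hence $t\,\mathbb P(T\in\mathrm dt)$ is the convolution of the law of $T$ with $as\rho(s)\,\mathrm ds$, and so it is absolutely continuous. As $T>0$, it follows that $T$ has a density $f=f_T$, which we take to be finite everywhere, and that

$$
tf(t)=\int_0^t as\rho(s)f(t-s)\,\mathrm ds\qquad\text{for a.e. }t>0. \tag{9}
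$$

With $s=tv$, (9) shows that there are probability densities $k(\cdot\mid t)$ on $(0,1)$ such that

$$
f(t)\,k(v\mid t)=a\,tv\,\rho(tv)\,f(t(1-v))\qquad\text{for a.e. }(t,v). \tag{10}
$$

Indeed, define $k$ by (10) when $f(t)>0$ and (9) holds at $t$, and put $k(\cdot\mid t)=1$ otherwise. If $f(t)=0$ and (9) holds at $t$, both sides of (10) vanish for almost every $v$.

Draw $T_0$ from $f$. For $i\ge1$, given the previous draws, draw $V_i$ from $k(\cdot\mid T_{i-1})$ and set

$$
J_i=T_{i-1}V_i,\qquad T_i=T_{i-1}(1-V_i).
$$

Then $J_i=T_0\tilde p_i$ and $\sum_iJ_i\le T_0$. Applying (10) successively at $(tw_j,v_j)$, for $j=1,\ldots,i$, shows that the density of $(T_0,V_1,\ldots,V_i)$ is

$$
f(t)\prod_{j=1}^ik(v_j\mid tw_j)=a^it^if(tw_{i+1})\prod_{j=1}^iv_jw_j\,\rho(tv_jw_j)\qquad\text{a.e.} \tag{11}
$$

Integrating out $t$ gives (8). Then $q_1$ is (6) and $q_i/q_{i-1}$ is (7).

*Step 2: the differential equation.* Let the $Y_i$ be i.i.d. with law $P_0$ and independent of the chain. Fix a measurable function $g$ on $(0,\infty)\times\mathbb X$ with $0\le g(s,y)\le cs$ for some constant $c$. Put $G=\sum_ig(J_i,Y_i)$ and, for $\lambda>0$,

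$$
M(\lambda)=\mathbb E\big[\mathrm e^{-\lambda T_0-G}\big],\qquad
\Psi(\lambda)=\int\big(1-\mathrm e^{-\lambda s-g(s,y)}\big)\,\nu(\mathrm ds,\mathrm dy).
$$

We show that $M=\mathrm e^{-\Psi}$. Let $m(t)$ be the expectation of $\mathrm e^{-G}$ when the chain starts at $T_0=t$, and let $\varphi(s)=\int\mathrm e^{-g(s,y)}P_0(\mathrm dy)$. After the first break the construction restarts from $T_1$, so

$$
m(t)=\int_0^1\varphi(tv)\,m(t(1-v))\,k(v\mid t)\,\mathrm dv .
$$

Multiply by $tf(t)$, use (10) and put $s=tv$. For almost every $t$,

$$
t\,f(t)m(t)=\int_0^t as\rho(s)\varphi(s)\,f(t-s)m(t-s)\,\mathrm ds. \tag{12}
$$

The Laplace transform of $fm$ is $M$. That of $as\rho(s)\varphi(s)$ is $\Psi'$, since (3) justifies differentiating $\Psi$ under the integral sign. Thus (12) gives $-M'=\Psi'M$, and $M=C\mathrm e^{-\Psi}$ on $(0,\infty)$ for some constant $C$.

Since $0\le G\le cT_0$ and $0\le g(s,y)\le cs$, both $M(\lambda)$ and $\mathrm e^{-\Psi(\lambda)}$ lie between $\mathrm e^{-\psi(\lambda+c)}$ and $\mathrm e^{-\psi(\lambda)}$. Therefore

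$$
|\log C|\le\psi(\lambda+c)-\psi(\lambda)=a\int_0^\infty\mathrm e^{-\lambda s}(1-\mathrm e^{-cs})\rho(s)\,\mathrm ds .
$$

The right side tends to $0$ as $\lambda\to\infty$ by dominated convergence, so $C=1$. Letting $\lambda\downarrow0$ in $M=\mathrm e^{-\Psi}$ yields

$$
\mathbb E\Big[\exp\Big\{-\sum_{i\ge1}g(J_i,Y_i)\Big\}\Big]=\exp\Big\{-\int(1-\mathrm e^{-g})\,\mathrm d\nu\Big\}. \tag{13}
$$

*Step 3: normalization.* Take $g(s,y)=sh(y)$ with $h\ge0$ simple. By (5) and (13), the measure $\mu^*=\sum_iJ_i\delta_{Y_i}$ has the law of $\tilde\mu$. In particular $\sum_iJ_i$ has the law of $T_0$. The nonnegative variable $\mathrm e^{-\sum_iJ_i}-\mathrm e^{-T_0}$ then has mean zero, so $\sum_iJ_i=T_0$ almost surely. Hence $\sum_i\tilde p_i=1$ and

$$
\sum_{i\ge1}\tilde p_i\,\delta_{Y_i}=\frac{\mu^*}{\mu^*(\mathbb X)}\overset{d}{=}\frac{\tilde\mu}{\tilde\mu(\mathbb X)}=\tilde p. \qquad\square
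$$

### 5.2 Proof of Proposition 2

Keep the chain of Section 5.1, put $N=\sum_i\delta_{J_i}$, and write $N(g)=\sum_ig(J_i)$ for measurable $g\ge0$ on $(0,\infty)$. We use two standard facts (Last and Penrose, 2017, Proposition 2.10 and Theorem 3.9). The Laplace functional $g\mapsto\mathbb E[\mathrm e^{-N(g)}]$ determines the law of a point process. For a Poisson process with intensity $\Lambda$, it equals $\exp\{-\int(1-\mathrm e^{-g})\,\mathrm d\Lambda\}$.

Applying (13) to $\min\{g(s),cs\}$ and letting $c\to\infty$ extends it to all such $g$. Hence $N$ is Poisson with intensity $a\rho(s)\,\mathrm ds$. Since $\tilde p_i=J_i/T_0$ and $T_0=\sum_iJ_i$, it remains to show that $J_1,J_2,\ldots$ lists the points of $N$ in size-biased order.

Fix a measurable $h:(0,\infty)\to[0,1]$ and set $H(N)=\sum_iJ_ih(J_i)/\sum_iJ_i$. For every measurable $g\ge0$,

$$
\begin{aligned}
\mathbb E\big[h(J_1)\,T_0\mathrm e^{-T_0-N(g)}\big]
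&=\mathbb E\big[\mathrm e^{-T_0-N(g)}\big]\int_0^\infty h(s)\,\mathrm e^{-s-g(s)}\,as\rho(s)\,\mathrm ds\\
&=\mathbb E\big[H(N)\,T_0\mathrm e^{-T_0-N(g)}\big].
\end{aligned}
$$

For the first equality, condition on the first break as in (12), with the extra factor $h(s)$, and integrate against $\mathrm e^{-t}\mathrm dt$. For the second, apply (13) to $s+g(s)+\varepsilon sh(s)$ and take the right derivative at $\varepsilon=0$. The difference quotients are dominated by $T_0\mathrm e^{-T_0}$ inside the expectation and by $s\mathrm e^{-s}$ inside the $\nu$-integral.

Consider the two finite measures obtained as images under $N$ of $h(J_1)T_0\mathrm e^{-T_0}\,\mathrm d\mathbb P$ and $H(N)T_0\mathrm e^{-T_0}\,\mathrm d\mathbb P$. They have the same Laplace functional, and hence the same total mass, so they coincide. As $T_0\mathrm e^{-T_0}$ is a positive function of $N$, we obtain

$$
\mathbb E[h(J_1)\mid N]=H(N). \tag{14}
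$$

Thus $J_1$ is a size-biased pick from $N$.

For the later picks, fix a bounded measurable $\Phi$, and let $D(t)$ be the expectation of $\{h(J_1)-H(N)\}\Phi(N)$ when the chain starts at $t$. Because $T_0$ is a function of $N$, (14) gives $D(t)=0$ for $f(t)\,\mathrm dt$-almost every $t$. By (11), the law of $T_n$ is absolutely continuous with respect to $f(t)\,\mathrm dt$, so $D(T_n)=0$ almost surely. With $N_n=\sum_{i>n}\delta_{J_i}$, the Markov property gives

$$
\mathbb E\big[\{h(J_{n+1})-H(N_n)\}\Phi(N_n)\,\big|\,T_0,V_1,\ldots,V_n\big]=D(T_n)=0 .
$$

Since $\Phi$ is arbitrary, $\mathbb E[h(J_{n+1})\mid J_1,\ldots,J_n,N_n]=H(N_n)$. Conditioning on $(J_1,\ldots,J_n,N_n)$ is the same as conditioning on $(J_1,\ldots,J_n,N)$. So each $J_{n+1}$ is a size-biased pick from the points not yet drawn. $\square$
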